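# The Price of Discarding the Stopping Region in Optimal Stopping With Linear Features

Claude

*Autonomous unpublished manuscript*

***Abstract*—Some least-squares methods for optimal stopping discard samples in the stopping region, since the cost of stopping is known. This letter determines the price of relying on features that are accurate only where it is optimal to continue. Costs are bounded and discounted, and the optimal cost function is the minimum of the termination cost and a linear combination of $m$ bounded features. The data are independent sample paths, which cannot be restarted from a visited state. A number of paths nearly linear in $m$ determines a near-optimal stopping rule. However, computing one to inverse-polynomial accuracy is at least as hard as learning parities with noise in dimension about $\sqrt{2m}$. Conversely, for a fixed discount factor, polynomially bounded weights and inverse-polynomial accuracy, a randomized algorithm finds such a rule in time $\exp(O(\sqrt m\,\ln^5 m))$, for every chain and exploration distribution. The exponent $1/2$ is optimal if noisy parities in dimension $d$ require time $2^{d^{1-o(1)}}$.**

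***Index Terms*—Optimal stopping problem, approximate dynamic programming, exploration, computational complexity.**

## I. Introduction

Large optimal stopping problems are commonly treated by fitting a linear combination of features to the cost of continuing. Under on-policy sampling, the associated projected Bellman operator is a contraction [1], [2]. If the continuation cost lies in the span of the features at every state, finite-time bounds make this a polynomial-time method [3].

Accuracy at every state seems wasteful. Where stopping is optimal, the continuation cost is never paid, and it should be enough to know that it is too high. Related reasoning leads practitioners to regress only on selected paths [4], or to concentrate samples near the stopping boundary [5].

Forootani, Tipaldi, Iervolino and Dey [6] build this idea into their enhanced exploration Least-Squares Policy Evaluation (LSPE) method. They cap the linear approximation at the termination cost, and drop each transition whose initial state is currently classified as a stopping state. Their error bound, however, measures the approximation error over all states, and their convergence argument does not account for the dropped samples. This leaves a basic question: can a good stopping rule be computed from sampled paths when the features represent the cost only in the continuation region, and merely give the correct decision elsewhere?

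This letter answers that question for bounded costs and sample paths without restarts. Section II gives the setting and shows that few paths suffice if computation is free. The main contributions are:

(i) a reduction from Learning Parities with Noise (LPN), valid for rules of any form, and an unconditional lower bound for statistical query methods, see Section III;

(ii) a randomized exploration step that isolates the states where continuing is most profitable, without knowing the weights, see Section IV;

(iii) an algorithm whose running time is $\exp(m^{1/2+o(1)})$ for a fixed discount factor, polynomially bounded weights and inverse-polynomial accuracy, see Section V. Exhaustive search takes $\exp(m^{1+o(1)})$. By (i), the exponent $1/2$ is optimal if LPN is nearly exponentially hard.

Section VI works out a small example, and Section VII concludes.

Van Roy [7] argued that optimizing the weights of a greedy stopping rule is intractable. That result neither assumes exact features nor covers rules of other forms. Hardness with exact linear features is known for controlled dynamics [8]. With a single decision, the present problem resembles learning a halfspace from noisy labels. Statistical query and cryptographic lower bounds are known for that task [9]–[11], and hiding a halfspace behind a high-degree function is an idea from that literature. The construction below must also make the cost exactly linear on one side.

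The exploration step adapts the Gaussian arguments used to find large, nearly constant submatrices of low-rank matrices [12], [13]. A related random guess learns functions of halfspaces from noiseless labels [14]. Removing regions one at a time is familiar from decision lists [15], [16]. The new ingredients are a one-sided refinement across scales, a selection rule that needs no certificate of a region's purity, and a recursion in time that does not amplify errors.

The absence of restarts matters. If the simulator can return to any visited state, features can be dispensed with, at polynomial cost for a fixed discount factor [17] or a fixed accuracy [18].

## II. Optimal Stopping Problems With Capped Features

Consider a Markov chain on a finite set $\Omega$ with transition matrix $P$. At state $i$, one either stops and pays $G(i)\in[0,1]$, or continues and pays $g(i)\in[0,1]$. The discount factor is $\alpha\in(0,1)$, and $H=1/(1-\alpha)$. A stopping rule $\tau$ may use the past of the path and independent coins. Its cost is

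$$J^\tau(i)=E\Big[\sum_{t<\tau}\alpha^t g(i_t)+\alpha^\tau G(i_\tau)\,\Big|\,i_0=i\Big],$$

where the random total lies in $[0,H]$. The optimal cost satisfies [1]

$$J^*=\min\{G,Q^*\},\qquad Q^*=g+\alpha PJ^*.$$

Let $f=G-Q^*\in[-2,1]$ be the advantage of continuing, so that $G-J^*=f_+:=\max\{f,0\}$. For an initial distribution $\nu$, define

$$\mathrm{gain}_\nu(\tau)=E_\nu[G-J^\tau],\qquad \mathrm{loss}_\nu(\tau)=E_\nu[J^\tau-J^*]=E_\nu f_+-\mathrm{gain}_\nu(\tau).$$

Continuing costs at least $Q^*$, hence

$$\mathrm{gain}_\nu(\tau)\le E_\nu\big[\mathbf 1\{\tau>0\}f(i_0)\big].\tag{1}$$

An algorithm may draw independent paths with $i_0\sim\nu$ and transitions governed by $P$. At each state it sees $g$, $G$ and a feature vector $\phi(i)\in\mathbb R^m$. The exploration distribution $\nu$ is given and arbitrary. For instance, it may be the steady-state distribution $\bar\xi$ of an enhanced exploration matrix as in [6],

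$$\bar P=(1-\beta)P+\beta P_e,\qquad 0\le\beta<1,\tag{2}$$

where $P_e$ is another transition matrix. Running time counts arithmetic operations, square roots, comparisons, random draws and sampled transitions. It includes the time needed to evaluate a decision of the returned rule.

Let $\Phi$ be the matrix with rows $\phi(i)'$.

*Assumption 1:* We have $\|\phi(i)\|\le1$ for all $i$. For some $B\ge1$ and $\zeta\in[0,1]$, there is an $r^*$ with $\|r^*\|\le B$ and

$$\big\|\min\{G,\Phi r^*\}-J^*\big\|_\infty\le\zeta .$$

For $\zeta=0$, this says that $\Phi r^*=Q^*$ where $Q^*<G$, and that $\Phi r^*\ge G$ elsewhere. With $a=G-\Phi r^*$, the assumption reads $|a_+-f_+|\le\zeta$. Therefore

$$-B\le a\le2,\qquad f_+\le a_++\zeta,\qquad f\ge a-\zeta\ \text{ wherever } a>\zeta.\tag{3}$$

For an accuracy $\varepsilon\in(0,1)$, put

$$K=\lceil H\ln(2/\varepsilon)\rceil,\qquad \Lambda=\ln(4mBH/\varepsilon).$$

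The following standard argument shows that data are not the obstacle. See [19] for related results.

*Proposition 1:* Under Assumption 1 with $\zeta=0$, exhaustive search over $M=O(mH^2\varepsilon^{-2}\Lambda)$ paths finds a rule with loss at most $\varepsilon$, with probability at least $3/4$, in time $(MK)^{O(m)}$.

*Proof:* Let $\tau_r$ be the first time at which $G\le\phi' r$, truncated at $K$. Without truncation $\tau_{r^*}$ is optimal, so its loss is at most $\alpha^K\le\varepsilon/2$.

The sets $\{G\le\phi'r\}$ have VC dimension at most $m$. The rules $\tau_r$ therefore act on the sample in at most $(MK+1)^m$ ways, which can be enumerated from the corresponding hyperplane arrangement. By symmetrization and Massart's lemma [20], the expected largest deviation between empirical and true costs is $O(H\sqrt{m\ln(MK+1)/M})$. For the stated $M$, this deviation is at most $\varepsilon/4$ with probability at least $3/4$. The empirical minimizer then has loss at most $\varepsilon$. ■

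## III. Lower Bounds for Sample Path Methods

Fix $\rho\in(0,1)$. In the decision version of LPN, one receives independent examples $(v,y)$, with $v$ uniform on $\{0,1\}^d$ and $y\in\{-1,1\}$. The task is to distinguish two cases with probability at least $2/3$:

- the *planted* case, where $E[y|v]=\rho(-1)^{s'v}$ for an unknown $s\in\{0,1\}^d$;
- the *null* case, where $E[y|v]=0$.

The best known running time is $2^{O(d/\ln d)}$ [21].

Let $d\ge3$. Given $s$ and an integer $0\le k\le d/2$, define on the cube $\{0,1\}^d$

$$z(u)=s'u-k,\qquad q(u)=\frac\rho2(-1)^{z(u)}\Big(1-\frac{z(u)^2}{d^2}\Big),\qquad q_0=\frac\rho2\Big(1-\frac1{2d^2}\Big).$$

The inner product is taken over the integers, and $|z|\le d$.

The problem $\mathcal M(s,k)$ has as states the cube and two further states $\oplus,\ominus$. From $u$, the chain moves to $\oplus$ with probability $(1+q(u))/2$, and otherwise to $\ominus$. From $\oplus$ and $\ominus$, it moves to a uniform point of the cube. This chain is irreducible. Its costs are

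$$g(u)=\tfrac14,\quad G(u)=\tfrac14+\alpha\big(\tfrac12-\tfrac{q_0}4\big),\quad g(\oplus)=g(\ominus)=1,\quad G(\oplus)=\tfrac14,\quad G(\ominus)=\tfrac34 .$$

There are $m=2+d(d+1)/2$ features. One is the indicator of $\{\oplus,\ominus\}$. The others vanish off the cube, and on the cube they are the multilinear monomials of degree at most two, divided by $\sqrt m$. Costs and features do not depend on $s$ or $k$.

In (2), let every row of $P_e$ be uniform on the cube, and take $\nu=\bar\xi$. With probability $1/(2-\beta)\ge1/2$, a draw from $\nu$ is a uniform point of the cube. Otherwise, it is the successor of such a point. The choice $\beta=0$ gives on-policy sampling. Finally, put

$$\varepsilon_d=\alpha\rho\,d^{-5/2}/128,$$

and let $|s|$ denote the number of ones in $s$.

*Lemma 1:* The problem $\mathcal M(s,k)$ satisfies Assumption 1 with $\zeta=0$ and $B=3\sqrt m$. If $k=\lfloor|s|/2\rfloor$, then $E_\nu f_+\ge2\varepsilon_d$.

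*Proof:* At $\oplus$ and $\ominus$ we have $Q^*\ge1>G$, so stopping is optimal. Give their indicator the weight $1$. On the cube it follows that $f=\alpha(q-q_0)/4$. Choose the remaining weights so that

$$a(u)=\frac{\alpha\rho}{8d^2}\Big(\frac12-z(u)^2\Big).$$

If $z$ is even, then $f=a$. If $z$ is odd, then $f\le a<0$. Thus $f_+=a_+$ everywhere. The absolute coefficients of $z^2$ sum to at most $(d+k)^2$, so those of $G-a$ sum to at most $2$. Hence $\|r^*\|\le2\sqrt m+1\le 3\sqrt m$.

For $k=\lfloor|s|/2\rfloor$, the central binomial bound shows that $z=0$ on at least a fraction $1/(2\sqrt d)$ of the cube. There $f=\alpha\rho/(16d^2)$, and the cube has $\nu$-mass at least $1/2$. ■

The transition probabilities involve the integer $s'u$, while LPN examples reveal only a noisy parity. The next lemma shows that the parity is enough.

*Lemma 2:* Given $k$ but not $s$, one LPN example can be converted in polynomial time into a uniform point $u$ of the cube and a successor in $\{\oplus,\ominus\}$. In the planted case, the successor has the law prescribed by $\mathcal M(s,k)$. In the null case, it is uniform and independent of $u$.

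*Proof:* Let $e_0=0$, and let $e_1,\dots,e_d$ be the unit vectors. Let a random index $l$ equal $0$ with probability $1/2$, and each of $1,\dots,d$ with probability $1/(2d)$. Define

$$\omega_0(u)=(|u|-2k)/d,\qquad \omega_l(u)=-u_l\quad(l\ge1).$$

These numbers lie in $[-1,1]$. From $s_l=(1-(-1)^{s_l})/2$ we obtain

$$E_l\big[\omega_l(u)(-1)^{s'e_l}\big]=z(u)/d.\tag{4}$$

Given $(v,y)$, toss a fair coin. On heads, set $u=v$ and $Y=(-1)^ky$. On tails, draw independent indices $l,l'$ and set

$$u=v+e_l+e_{l'}\bmod 2,\qquad Y=-(-1)^k\,y\,\omega_l(u)\,\omega_{l'}(u).$$

The point $u$ is uniform and independent of the coin and the indices, and $|Y|\le1$. In the planted case, two applications of (4) give

$$E[Y|u]=\tfrac\rho2(-1)^{z(u)}-\tfrac\rho2(-1)^{z(u)}z(u)^2/d^2=q(u).$$

In the null case, $E[Y|u]=0$. Output $\oplus$ with probability $(1+Y)/2$, and $\ominus$ otherwise. ■

*Theorem 1:* Fix $\alpha,\rho\in(0,1)$ and $\beta\in[0,1)$. Suppose that, on each problem $\mathcal M(s,k)$, an algorithm uses sample paths of any length to return a rule with loss at most $\varepsilon_d$, in time $T$ and with probability at least $3/4$. Then LPN in dimension $d$ can be decided in time $d^{O(1)}T$.

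*Proof:* Each visit to the cube is a fresh uniform point. Concatenating the pairs of Lemma 2 therefore generates paths. Deleting the first state with probability $1-1/(2-\beta)$ gives the initial law $\nu$.

For every $k\le d/2$, run the algorithm on such paths, with its time limit enforced. For the returned rule, consider

$$S=\mathbf 1\{\tau>0,\ i_0\in\{0,1\}^d\}\,\big(G(i_0)-g(i_0)-\alpha G(i_1)\big)\in[-1,1].\tag{5}$$

In the null case, the last factor has conditional mean $-\alpha q_0/4$ on the cube, so $ES\le0$ for every rule.

In the planted case, that conditional mean is $f(i_0)$. Since $f<0$ off the cube, (1) gives $ES\ge\mathrm{gain}_\nu(\tau)$. For $k=\lfloor|s|/2\rfloor$, Lemma 1 then shows that $ES\ge\varepsilon_d$ with probability at least $3/4$.

Using $O(\varepsilon_d^{-2}\ln d)$ fresh transitions for each $k$, estimate all these means to within $\varepsilon_d/3$, with total failure probability at most $1/20$. Answer "planted" if some estimate exceeds $\varepsilon_d/2$. ■

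An unconditional bound holds for statistical query algorithms [22]. Such an algorithm chooses functions $\psi:\Omega^2\to[-1,1]$ adaptively, and receives $E\psi(i_0,i_1)$ up to an adversarial error. An LSPE iteration written in terms of expectations has this form, whichever weighting or discarding rule it applies.

*Theorem 2:* Fix $\alpha,\beta,\rho$ as above. Let $d$ be a multiple of $4$, let $k=d/4$, and draw $s$ uniformly subject to $|s|=d/2$. For any algorithm making at most $2^{d/3}$ queries, there are answers with error at most $2^{-d/4}$ under which its loss on $\mathcal M(s,k)$ exceeds $\varepsilon_d$ with probability tending to one as $d\to\infty$.

*Proof:* By Lemma 2, the pair $(i_0,i_1)$ is generated from one example and independent coins. Thus $E[\psi|v,y]=\chi_0(v)+y\chi_1(v)$, where $|\chi_1|\le1$ and neither function depends on $s$. The planted and null expectations differ by $\rho E[\chi_1(v)(-1)^{s'v}]$. By Parseval's identity, this difference exceeds $2^{-d/4}$ in absolute value for at most $2^{d/2}$ vectors $s$.

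Fix the algorithm's coins and answer every query by its null value. Treat (5), averaged over the coins of the returned rule, as one more query. There are at least $2^d/(2\sqrt d)$ admissible vectors $s$. Except for a fraction at most $2\sqrt d\,(2^{d/3}+1)2^{-d/2}$ of them, all answers are legal and

$$\mathrm{gain}_\nu(\tau)\le ES\le2^{-d/4}.$$

For large $d$ this is below $\varepsilon_d$, and Lemma 1 completes the proof. ■

## IV. Randomized Exploration of the Continuation Region

From now on the chain is arbitrary and Assumption 1 holds. This section constructs a random set on which the unknown function $a$ is, with useful probability, nearly as large as a given upper quantile. The parameters are

$$\gamma=\frac{\varepsilon}{20H},\qquad \lambda=\Big(\frac\gamma{3B}\Big)^2,\qquad D=2(m+2)\log_2\frac4\lambda,\qquad R=\Big\lceil\log_2\frac{3B}\gamma\Big\rceil,$$

$$\ell=\Big\lceil\log_2\frac{(640D)^R}{\gamma^2}\Big\rceil,\qquad \kappa=2^{-\ell},\qquad h=(\ell\sqrt D)^{1/2},\qquad L=40Rh^2,\qquad N=\lceil e^{3L}\rceil .$$

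Note that $h^2\ge\ell\ge2$, that $\gamma^2\ge\kappa\ge e^{-h^2}$, and that $L=O(\sqrt m\,\Lambda^{7/2})$.

Let $x(i)=(1,G(i),\phi(i)')'$, so that $\|x\|^2\le3$. For $\theta\in[0,2]$, we can write $a-\theta=w'x$ with $\|w\|\le3B$.

A *cut* of a distribution $\mu$ is the random set obtained as follows.

1. Draw $l$ uniformly from $\{1,\dots,\ell\}$, and then $n$ uniformly from $\{0,\dots,2^l-1\}$.
2. Start with $A=\lambda I$ and draw $n$ states from $\mu$ in turn. Whenever $x'A^{-1}x>1$, replace $A$ by $A+xx'$.
3. Factor $A=FF'$. On $\mathcal E=\{i:x(i)'A^{-1}x(i)\le1\}$, define the unit vector
$$\hat x(i)=\big(F^{-1}x(i),\ (1-x(i)'A^{-1}x(i))^{1/2}\big).$$
4. Draw a standard Gaussian vector $Z$ and return $C=\{i\in\mathcal E:Z'\hat x(i)\ge h\}$.

*Lemma 3:* Let $b=w'x$ with $\|w\|\le3B$. Suppose that $\sigma\ge\gamma$ and $p\ge128D\kappa$ satisfy

$$\mu(b\ge0)\ge p,\qquad \mu(|b|>\sigma)\le p/(64D).$$

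Then, with probability at least $e^{-39h^2}$, a cut of $\mu$ satisfies

$$\mu(C)\ge e^{-3h^2},\qquad \mu(b\ge0\,|\,C)\ge p/5,\qquad \mu(b<-\sigma/2\,|\,C)\le\kappa.\tag{6}$$

*Proof:* We first bound the number of updates by the usual determinant argument [23]. Each update at least doubles $\det A$ and adds at most $3$ to its trace. After $(m+2)t$ updates,

$$2^t\le(1+3t)/\lambda\le4\cdot2^{t/2}/\lambda .$$

There are therefore at most $D$ updates.

With probability $1/\ell$, we have $8D/p\le2^l<16D/p$. Such an $l$ is available because $p\ge128D\kappa$. Condition on this choice. The mass outside the current ellipsoid is the probability that the next draw causes an update. Averaging over $n$ gives

$$E\mu(\mathcal E^c)\le D/2^l\le p/8 .$$

Thus $\mu(\mathcal E^c)>p/2$ has probability at most $1/4$. The probability that some drawn state has $|b|>\sigma$ is also at most $1/4$. Altogether, with probability at least $1/(2\ell)$,

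$$\mu(\mathcal E\cap\{b\ge0\})\ge p/2,\qquad w'Aw\le\gamma^2+D\sigma^2\le2D\sigma^2.\tag{7}$$

Fix such an $A$. For the analysis only, shift the mean of $Z$ to

$$\Delta=\frac{4\ell}{h\sigma}(F'w,0).$$

Then $\Delta'\hat x=4\ell b/(h\sigma)$, and (7) gives $\|\Delta\|^2\le32\ell^2D/h^2=32h^2$.

Let $\pi$ be the probability that a standard normal variable exceeds $h$, so that $\pi\ge e^{-h^2-2}$. Raising the threshold by $c\ge0$ multiplies this probability by at most $e^{-hc}$. Under the shifted law, a state of $\mathcal E$ therefore belongs to $C$ with probability

- at least $\pi$ if $b\ge0$;
- at most $\pi$ if $b<0$;
- at most $e^{-2\ell}\pi\le\kappa^2\pi$ if $b<-\sigma/2$.

Consider

$$\Psi=\mu(C\cap\{b\ge0\})-\frac p4\,\mu(C\cap\{b<0\})-\frac1\kappa\,\mu(C\cap\{b<-\sigma/2\}).$$

Its shifted expectation is at least $\pi(p/2-p/4-\kappa)\ge\pi p/8$. Since $\Psi\le1$, the event $\{\Psi\ge\pi p/16\}$ has shifted probability at least $\pi p/16\ge\pi\kappa\ge e^{-3h^2}$. This event implies all three statements in (6).

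The likelihood ratio of the shifted law has second moment $e^{\|\Delta\|^2}$. By the Cauchy–Schwarz inequality, the event has probability at least $e^{-6h^2}e^{-32h^2}$ under the actual law of $Z$. Finally, $1/(2\ell)\ge e^{-h^2}$. ■

The threshold costs order $h^2$ in the exponent, and the shift costs order $\ell^2D/h^2$. Balancing the two is the origin of the square root.

To repeat the cuts, we need conditional samples. For $U\subseteq\Omega$, draw at most $N$ paths and return the first that starts in $U$, or the last if none does. The selection uses only initial states, so the result is again a path of $P$. Denote its initial law by $\nu_U$. If $\nu(U)>0$, then

$$\|\nu_U-\nu(\cdot|U)\|_{\rm TV}\le e^{-N\nu(U)}.\tag{8}$$

A *candidate* in $U$ is the set $U_R$, where $U_0=U$ and $U_{k+1}$ is the intersection of $U_k$ with a cut of $\nu_{U_k}$.

*Lemma 4:* Suppose that $\theta\ge0$ and $\nu(U\cap\{a\ge\theta\})\ge\gamma^2$. With probability at least $e^{-L}$, a candidate $C$ in $U$ satisfies

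$$\nu(C)\ge e^{-L},\qquad \nu(a<\theta-\gamma\,|\,C)\le\gamma.\tag{9}$$

*Proof:* Put $b_0=a-\theta$, $\mu_k=\nu(\cdot|U_k)$, $\sigma_k=2^{R-k}\gamma$ and $p_k=5^{-k}\gamma^2$. We maintain

$$\nu(U_k)\ge\gamma^2e^{-3kh^2},\qquad \mu_k(b_0\ge0)\ge p_k,\qquad \mu_k(b_0<-\sigma_k)\le\kappa.\tag{10}$$

This holds for $k=0$, because $\theta\le2$ and hence $b_0\ge-3B\ge-\sigma_0$.

Assume (10) for some $k<R$. The upper tail of $b_0$ may be heavy, so we first select a scale. Let $T_0=0$ and $T_j=2^{j-1}\sigma_k$ for $j\ge1$. Take the largest $j\le R$ such that

$$\mu_k(b_0\ge T_j)\ge p_k(128D)^{-j},$$

and call the right-hand side $p$. The index $0$ qualifies. The index $R$ does not, since $T_R\ge3>b_0$. Consequently,

$$\mu_k(b_0\ge T_{j+1})<\frac p{128D},\qquad \kappa\le\frac{\gamma^2}{(640D)^R}\le\frac p{128D}.$$

Set $b=b_0-T_j$ and $\sigma=2^j\sigma_k$. If $-\sigma_k\le b_0<T_{j+1}$, then $|b|\le\sigma$. Thus $\mu_k(|b|>\sigma)\le p/(64D)$. Also $\theta+T_j\le2$, since $\{b\ge0\}$ is nonempty. Lemma 3 therefore applies.

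If $j=0$, then (6) gives (10) for $k+1$ directly. If $j\ge1$, then $\sigma/2=T_j$, so (6) gives $\mu_{k+1}(b_0<0)\le\kappa$. Together with the mass bound in (6), this again implies (10).

It remains to account for the limit of $N$ trials per draw. We have $\nu(U_k)\ge e^{-L}$, and a cut uses fewer than $2^\ell\le e^L$ draws. Given their number, the probability that none exhausts its trials is at least $1-e^L\exp(-e^{2L})\ge1/2$. On that event, the draws are independent with law $\mu_k$.

Each step thus succeeds with conditional probability at least $e^{-40h^2}$, and all $R$ steps succeed with probability at least $e^{-L}$. For $k=R$, (10) implies (9). ■

## V. The Peeling Algorithm for Solving Optimal Stopping Problems

The algorithm cannot check whether a candidate satisfies (9). It can, however, learn a rule for each candidate and measure its gain. It keeps the most profitable candidate and removes it from further consideration. States are thus discarded in decreasing order of profit, and the stopping region is what remains at the end.

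The procedure $\mathrm{Learn}(k,\nu)$ uses paths of length $k$. For $k=0$, it returns the rule that stops at once. For $k\ge1$, it sets $U=\Omega$ and performs at most $N$ passes of the following steps.

1. Generate $N$ independent candidates in $U$.
2. For each candidate $C$, call $\mathrm{Learn}(k-1,\nu_CP)$. Paths for this call are obtained by deleting the first state of paths drawn from $\nu_C$. Let $\tau_C$ continue once and then follow the returned rule.
3. Estimate $\nu(C)$ and $\mathrm{gain}_{\nu_C}(\tau_C)$, each from $N$ fresh draws. Call $C$ *admissible* if the first estimate is at least $e^{-L}/2$ and the second exceeds $\gamma$.
4. If no candidate is admissible, exit. Otherwise, record the admissible pair $(C,\tau_C)$ with the largest estimated gain, and replace $U$ by $U\setminus C$.

The returned rule follows $\tau_C$ if $i_0$ lies in a recorded set $C$, and stops at once otherwise. The procedure needs $B$, but neither $r^*$ nor $\zeta$.

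### A. Error and Complexity Analysis

*Theorem 3:* Let Assumption 1 hold. For every distribution $\nu$ and every $\varepsilon\in(0,1)$, with probability at least $3/4$, the procedure $\mathrm{Learn}(K,\nu)$ returns a rule $\tau$ with

$$\mathrm{loss}_\nu(\tau)\le\varepsilon+\frac{2\zeta}{1-\alpha}.$$

Its running time is at most $\exp\big(c\sqrt m\,\Lambda^5/(1-\alpha)\big)$, where $c$ is an absolute constant.

*Proof:* Let $\delta_0=1$ and $\delta_k=\alpha\delta_{k-1}+2\zeta+9\gamma$. We show by induction that, for every $\nu$, the output of $\mathrm{Learn}(k,\nu)$ has loss at most $\delta_k$ with probability at least $3/4$. The case $k=0$ follows from $f_+\le1$.

Let $k\ge1$, and let $U^t$ be the remaining set at the start of pass $t$. Define $\theta_t$ as the largest positive multiple $\theta$ of $\gamma$ with $\nu(U^t\cap\{a\ge\theta\})\ge\gamma^2$, or as $0$ if there is none. Then

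$$\nu(U^t\cap\{a\ge\theta_t+\gamma\})<\gamma^2.\tag{11}$$

*1) A good event.* Call a candidate *successful* if it satisfies (9) with $\theta=\theta_t$ and its recursive call has loss at most $\delta_{k-1}$. Suppose $\theta_t>0$. Given the earlier passes, Lemma 4 and the induction hypothesis show that the candidates succeed independently, each with probability at least $\frac34e^{-L}$.

Consider the event that:

- every pass with $\theta_t>0$ has a successful candidate;
- every mass estimate has error at most $e^{-L}/4$;
- every gain estimate has error at most $\gamma/2$.

Sampled gains lie in $[-H,1]$, and $\gamma/H\ge20\gamma^2\ge20e^{-L}$. By Hoeffding's inequality, each estimate fails with probability at most $2\exp(-e^L/8)$. The event therefore fails with probability at most $5N^2\exp(-e^L/8)\le1/4$. Assume from now on that it holds.

Every admissible candidate has mass at least $e^{-L}/4$. The recorded sets are disjoint, so the loop exits before its limit of $N$ passes. For sets of at least this mass, (8) shows that replacing $\nu_C$ by $\nu(\cdot|C)$ changes any gain, and the mean of $f$, by at most $\gamma/2$.

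For a recorded set $C_t$, let $v_t$ be the gain of its rule under $\nu(\cdot|C_t)$. Its estimate is within $\gamma$ of $v_t$, so $v_t\ge0$. For the last pass, put $C_t=U^t$ and $v_t=0$. The sets $C_t$ partition $\Omega$, and the returned rule has gain $\sum_t\nu(C_t)v_t$.

*2) The gain in each pass.* We claim that

$$v_t\ge\theta_t-\zeta-\alpha\delta_{k-1}-6\gamma.\tag{12}$$

This is immediate if $\theta_t\le\zeta+\gamma$. Otherwise, take a successful candidate $C$. By (3) and (9), we have $f\ge\theta_t-\gamma-\zeta$ on at least a fraction $1-\gamma$ of $C$. Since $-2\le f\le1$,

$$E_\nu[f\,|\,C]\ge\theta_t-\zeta-4\gamma .$$

If $\tau'$ is the output of its recursive call, then

$$\mathrm{gain}_{\nu_C}(\tau_C)=E_{\nu_C}f-\alpha\,\mathrm{loss}_{\nu_CP}(\tau').$$

Hence $C$ passes the mass test, and its estimated gain is at least

$$\eta_t=\theta_t-\zeta-\alpha\delta_{k-1}-5\gamma .$$

If the pass exits, then $\eta_t\le\gamma$ and (12) holds. If it records a set, that set has estimated gain at least $\eta_t$: either $C$ is admissible, or $\eta_t\le\gamma$. Again (12) holds.

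*3) Summing over the passes.* Call $i\in C_t$ *exceptional* if $a(i)\ge\theta_t+\gamma$. Group the passes by the value of $\theta_t$. The sets $U^t$ decrease, so all exceptional states of one group lie in the set in (11) for the first pass of that group. Since $a\le2$, at most $2/\gamma$ groups contain exceptional states. Their total mass is therefore at most $2\gamma$.

At every other state of $C_t$, (3) gives $f_+\le\theta_t+\gamma+\zeta$. Using (12),

$$E_\nu f_+\le\sum_t\nu(C_t)(\theta_t+\gamma+\zeta)+2\gamma\le\sum_t\nu(C_t)v_t+\delta_k .$$

This completes the induction. The stated loss follows from

$$\delta_K\le\alpha^K+(2\zeta+9\gamma)H\le\varepsilon+2\zeta H .$$

*4) Running time.* Each call makes at most $N^2$ recursive calls. Each path requested by one of them costs at most $N$ paths of the caller and $N$ membership tests. Since $m,K,R,2^\ell\le N$, each test and all other work in the call take $N^{O(1)}$ operations. The total is $N^{O(K)}=\exp(O(KL))$, and $KL=O(H\sqrt m\,\Lambda^{9/2})$. ■

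Theorems 1 and 3 together determine the exponent.

*Corollary 1:* Fix $\alpha\in(0,1)$, and consider the problems satisfying Assumption 1 with $\zeta=0$ and $B=m$. With probability at least $3/4$, a rule with loss at most $m^{-2}$ can be computed from sample paths in time $\exp(O(\sqrt m\,\ln^5m))$. In the same model of computation, and for any fixed $\rho\in(0,1)$:

(a) if LPN has no polynomial-time algorithm, neither does this task;

(b) if LPN cannot be decided in time $2^{O(d^c)}$ for any $c<1$, this task cannot be solved in time $\exp(O(m^c))$ for any $c<1/2$.

*Proof:* The upper bound is Theorem 3. For the problems of Section III and large $d$, we have $3\sqrt m\le m$, $m^{-2}\le\varepsilon_d$ and $m\le d^2$. Lemma 1 and Theorem 1 give (a) and (b). ■

## VI. An Illustrative Example

The mechanism of the lower bound can be seen by hand. Take $\mathcal M(s,3)$ with $d=8$ and $|s|=6$. It has $258$ states and $38$ features. Continuing is strictly optimal when $s'u=3$, that is, on $5/16$ of the cube. By Lemma 1, the capped features represent $J^*$ exactly.

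Run LSPE with exact expectations from $r_0=0$. At step $k$, fit $g+\alpha P\min\{G,\Phi r_k\}$ on the states where $\Phi r_k<G$, and leave unchanged any weight whose feature vanishes on all of them.

The first step returns $1/4$ on the cube and $1$ at $\oplus$ and $\ominus$. These two states are then correctly discarded. At the second step the whole cube is retained, and the target is the true continuation cost

$$Q^*=\tfrac14+\tfrac\alpha2-\tfrac\alpha4\,q .$$

The function $q$ is a parity of six variables multiplied by a quadratic. Its Fourier terms have degree at least four, so it is orthogonal to every feature. The fit is the constant $1/4+\alpha/2$, which exceeds $G$ on the cube.

All samples are discarded from then on, and the resulting rule stops everywhere. Without discarding, the iteration reaches the same constant on the cube. In both cases the whole attainable gain is lost, for every $\alpha$ and every $\beta$.

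## VII. Conclusion

Features that are accurate only in the continuation region, and give the correct decision elsewhere, carry enough information to stop nearly optimally. Extracting it from sample paths without restarts is expensive. For a fixed discount factor, polynomially bounded weights and inverse-polynomial accuracy, time $\exp(m^{1/2+o(1)})$ suffices, and it is necessary if LPN is nearly exponentially hard. Accuracy in the stopping region thus has a computational value, although the continuation costs there are never paid.

The algorithm serves to identify the exponent and is not meant for practical use. It returns nested lists of regions, and it uses paths of length $K$, whereas [6] uses single transitions. Two questions remain open: whether single transitions allow the same running time, and whether the factor $1/(1-\alpha)$ can be removed from the exponent.
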